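# Finding a Local Minimum in Squared-ℓ₁ Sparse Coding Is NP-Hard, Even When All Local Minima Are Global

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised sparse coding has been proposed for policy evaluation on the grounds that its local minima are global, so that simple optimization suffices. In this work, we give limits on both steps of this argument. For the SCoPE objective, with a squared $\ell_1$ penalty on each code and weight decay on the dictionary, we prove that finding any local minimum to inverse-polynomial accuracy is NP-hard when the observation dimension is part of the input. This holds for any polynomially bounded number $k\ge2$ of features, on datasets where all local minima are global. It persists for every fixed mixture with a quadratic penalty that gives the squared $\ell_1$ term positive weight. We also show that spurious local minima exist on some datasets, for all $k\ge2$ and observation dimension at least two. They exist for every continuous, symmetric penalty that vanishes only at zero and strictly prefers one-sparse codes among codes of equal length.

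## 1 Introduction

Linear value function approximation needs good features, and learning them usually means minimizing a nonconvex objective. Sparse coding [Olshausen and Field, 1997] is an attractive option, because its objective is convex in the codes and in the dictionary separately. Le, Kumaraswamy and White [2017] introduced a supervised version for policy evaluation, called SCoPE. They stated conditions under which its local minima are global, and used these to justify alternating minimization without careful initialization.

Guarantees for such factorizations come from several sources. These include generative assumptions on the data [Arora et al., 2015; Sun et al., 2017]; quadratic penalties, for which there are no spurious local minima and a singular value decomposition solves the problem [Udell et al., 2016]; and wide factorizations that penalize each feature separately [Bach et al., 2008; Haeffele and Vidal, 2015; Le and White, 2016]. On the negative side, globally optimal $\ell_0$ dictionary learning is NP-hard [Tillmann, 2015]. For general objectives, so are checking local optimality [Murty and Kabadi, 1987], finding a fourth-order local minimum [Anandkumar and Ge, 2016], and finding a local minimum of a quadratic over a polytope [Ahmadi and Zhang, 2022]. Furman et al. [2026] show that hardness can coexist with a benign landscape in tree tensor networks. Their guarantee covers minimum-norm local minima, and other local minima can be spurious.

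These results leave two questions about SCoPE. Can some sparsity penalty make all local minima global on every dataset? And on datasets where they are global, can one be found efficiently?

In this work, we answer the second question negatively for the squared $\ell_1$ penalty used in the SCoPE theory, unless P = NP (Theorem 2). We construct well-conditioned datasets of growing dimension on which every local minimum is global, yet even the sparsity pattern of a local minimum is NP-hard to compute. The same happens when any fixed positive amount of this penalty is added to a quadratic one. To our knowledge, hardness of finding a local minimum was not known for sparse coding, even without the guarantee that it is global.

We answer the first question negatively for two broad classes of penalties, including every continuous, even, entrywise penalty that is not quadratic (Theorem 1). Along the way, we show that one statement of the original landscape theorem is false, and that the assumption of the other fails for observations of dimension two or more.

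## 2 Background

Given observations $x_0,\dots,x_t\in\mathbb R^d$, SCoPE learns codes $\phi_i\in\mathbb R^k$, which form the rows of $\Phi$, a dictionary $B\in\mathbb R^{k\times d}$ and value weights $w\in\mathbb R^k$. For $\beta_B,\beta_w,\beta_\phi>0$ and a penalty $R$, it minimizes

$$
\begin{aligned}
J={}&\frac1t\sum_{i=0}^{t-1}(y_i+\bar\gamma\phi_{i+1}w-\phi_iw)^2+\frac1t\sum_{i=0}^{t}\|\phi_iB-x_i\|^2\\
&+\beta_B\|B\|_F^2+\beta_w\|w\|^2+\frac{\beta_\phi}{t}\sum_{i=0}^tR(\phi_i).
\end{aligned}\tag{1}
$$

For the Bellman error, $y_i$ is a reward and $\bar\gamma$ is the discount. For the return error, $y_i$ is a sample return and $\bar\gamma=0$. We write $\|\cdot\|$ for the Euclidean and operator norms. A local minimum is *spurious* if it is not global.

Le et al. [2017] take $R=\|\cdot\|_1$ or $R=\|\cdot\|_1^2$. Their Theorem 1 makes two statements for the latter. First, full-rank local minima are global under their Assumption 1, which says that the least regularization cost of a factorization is a convex function of the product $\Phi[B\ w]$. Second, a local minimum with an unused feature is global.

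Our examples have zero rewards, and so apply to both errors. The terms containing $w$ then form a positive definite quadratic in $w$. Local minima of $J$ are therefore exactly the local minima of the remaining terms, with $w=0$. Nonzero rewards could be used as well: for the return error with $\beta_w=\beta_B$ and $x_t=0$, the return acts as one more coordinate of the observation.

We consider in particular the penalties

$$R_\theta(\phi)=(1-\theta)\|\phi\|^2+\theta\|\phi\|_1^2,\qquad 0<\theta\le1,$$

where $\theta=1$ is the original choice. Write the observations as $\sqrt{t\beta_B\beta_\phi}\,Z$, and measure $\Phi$ in units of $\sqrt{t\beta_B}$ and $B$ in units of $\sqrt{\beta_\phi}$. Then $J=\beta_B\beta_\phi F$, where

$$F(\Phi,B)=\|Z-\Phi B\|_F^2+\|B\|_F^2+\sum_iR_\theta(\phi_i).\tag{2}$$

This function is coercive, so it has a global minimum. Zero rows of $Z$ have zero codes at local minima, and can be added or removed freely.

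Let $G=Z-\Phi B$, $U=GB^\top$ and $V=U-(1-\theta)\Phi$. We write $z_i$ and $g_i$ for the rows of $Z$ and $G$. Every local minimum satisfies the first-order conditions

$$B=\Phi^\top G,\qquad |V_{ij}|\le\theta\|\phi_i\|_1,\qquad V_{ij}=\theta\|\phi_i\|_1\operatorname{sign}\Phi_{ij}\ \text{ if }\Phi_{ij}\ne0.\tag{3}$$

A *feature* is a column $f$ of $\Phi$ with its row $b=f^\top G$ of $B$. It is *live* if $f\neq0$. For $u=Gb^\top$, the conditions give

$$u_i-f_i=\theta(\|\phi_i\|_1-|f_i|)\operatorname{sign}f_i\ \text{ if }f_i\ne0,\qquad \|b\|^2=f^\top u\ge\|f\|^2.\tag{4}$$

Suppose a live feature is supported in a set $I$ of rows that use no other feature. Then $u_I=f_I$ and $\|b\|=\|f\|$, so

$$Z_Ib^\top=(1+\|f\|^2)f_I,\qquad f_I^\top Z_I=(1+\|f\|^2)b.\tag{5}$$

Such a feature is a singular pair of $Z_I$. Together with these rows, it contributes $\|Z_I\|_F^2-\|f\|^4$ to $F$.

## 3 Spurious Minima for Sparse Coding

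In this section, we show that the absence of spurious minima requires a condition on the data. We begin with the original penalty.

**Proposition 1 (One feature is locally optimal).** *Suppose $\|Z\|>1$ and a top left singular vector of $Z$ has no zero entry. Then a best one-feature solution, padded with zeros, is a local minimum of $F$ for every $k$.*

*Proof.* With one feature and $m=\|f\|\|b\|$, we have $F\ge\|Z\|_F^2-2(\|Z\|-1)m+m^2$. The optimum is thus $\|Z\|_F^2-(\|Z\|-1)^2$, attained by a top singular pair scaled to length $\sqrt{\|Z\|-1}$. Adding further features $(\Phi',B')$ to any $(f,b)$ changes $F$ by at least

$$2\sum_i\|\phi_i'\|_1\big(\theta|f_i|-\|z_i-f_ib\|\,\|B'\|_F\big).$$

Near the padded solution, every bracket is positive. ∎

The condition on the singular vector holds for almost every $Z$, by rotation invariance of a Gaussian matrix. For example, take $Z=\left(\begin{smallmatrix}4&1\\1&4\end{smallmatrix}\right)$. The local minimum above has value $34-16$, while giving each row its own feature attains $34-2(\sqrt{17}-1)^2<34-19$. This contradicts the second statement of Le et al. [2017, Theorem 1].

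The same matrix shows that their Assumption 1 fails whenever $k\ge d\ge2$ and $t\ge1$. On a $2\times2$ block of the observations, their function is a multiple of

$$\Omega(Z)=\min_{\Phi B=Z}\ \|B\|_F^2+\sum_i\|\phi_i\|_1^2.$$

This is homogeneous of degree one, and at least twice the trace norm, with equality at rank one. Convexity would force $\Omega(Z)=2(5+3)=16$, and hence $\|\phi_i\|_1=\|\phi_i\|$ for both rows. The rows would then use one feature each, and different ones, at a cost of at least $4\sqrt{17}>16$. The difficulty is that the results invoked in the original proof penalize the columns of $\Phi$ separately, whereas $\|\phi_i\|_1^2$ couples them.

One might hope to repair this by changing $R$. Let $R$ be continuous and nonnegative with $R(0)=0$. Suppose $R(\pm re_j)=\psi(r^2)$ for all $j$ and $r$, where $\psi\not\equiv0$. We call $R$

- *sparsity-inducing* if $R(\phi)>\psi(\|\phi\|^2)$ whenever $\phi$ has at least two nonzero entries;
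- *entrywise* if $R(\phi)=\sum_j\psi(\phi_j^2)$.

The first class includes $R_\theta$, the elastic net, and all positive powers of $\|\cdot\|_q$ for $0<q<2$. It also includes the pseudo-Huber smoothing used by Le et al. [2017].

**Theorem 1 (Changing the penalty does not remove spurious minima).** *Let $k,d\ge2$ and fix $\beta_B,\beta_w,\beta_\phi>0$. Suppose $R$ is sparsity-inducing, or is entrywise and not a multiple of $\|\cdot\|^2$. For every sufficiently large $t$, there is a dataset with at most two nonzero observations on which $J$ has a spurious local minimum.*

*Proof.* Call a compact set $C$ a *trap* for a continuous function $E$ if $\inf E<\min_CE<\min_{\partial C}E$. A trap contains a spurious local minimum. If $E_\ell\to E$ uniformly on bounded sets, a trap for $E$ is a trap for $E_\ell$ for all large $\ell$.

Absorb $\beta_\phi$ into $R$, and put $\ell=t\beta_B$. Take one or two nonzero observations with Gram matrix $\ell T+T'$, where $T\succ0$ and the symmetric matrix $T'$ are chosen below. Let $\Gamma$ be the Gram matrix of their codes. Minimizing $tJ$ over all other variables leaves

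$$\operatorname{tr}\big[(\ell T+T')(I+\Gamma/\ell)^{-1}\big]+\sum_iR(\phi_i)=\text{const}+E_0+E_1/\ell+O(\ell^{-2}),\tag{6}$$

uniformly on bounded sets, where

$$E_0=\sum_iR(\phi_i)-\operatorname{tr}(T\Gamma),\qquad E_1=\operatorname{tr}(T\Gamma^2)-\operatorname{tr}(T'\Gamma).$$

A spurious local minimum of (6) extends to one of $J$, so it suffices to find a trap. Write $\chi(s)=\psi(s)-\tau s$, and take $T'=0$ in the first two parts.

**Part 1: $\psi$ is not convex.** Choose $s_0<s_1<s_2$ with $\psi(s_1)$ above the chord from $s_0$ to $s_2$. Let

$$\tau^*=\max_{0\le s\le s_1}\frac{\psi(s_2)-\psi(s)}{s_2-s}\ \ge0.$$

The maximum is not attained at $s_1$. For $\tau$ slightly above $\tau^*$, we therefore have $\chi(s_2)<\min_{[0,s_1]}\chi<\chi(s_1)$. Use one observation and $T=\tau$. The ball $\|\phi\|^2\le s_1$ is a trap for $E_0$ in the sparsity-inducing case. The cube $\max_j\phi_j^2\le s_1$ is one in the entrywise case.

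**Part 2: $\psi$ is convex and not linear.** For $\tau$ strictly between $\psi'(0^+)\ge0$ and $\psi'(\infty)$, the minimizers of $\chi$ form a compact interval in $(0,\infty)$. It is a single point for all but countably many $\tau$, and we fix such a value. In both classes, $R-\tau\|\cdot\|^2$ then has finitely many global minimizers, including some pair $\pm v\neq0$.

Let $T=\left(\begin{smallmatrix}\tau&a\\a&\tau\end{smallmatrix}\right)$. For $a=0$, both $(v,v)$ and $(v,-v)$ are isolated global minimizers of $E_0$. Take a ball around $(v,-v)$ that contains no other, and on which $\langle\phi_1,\phi_2\rangle<0$. A small $a>0$ raises $E_0$ on this ball and lowers it at $(v,v)$, making the ball a trap.

**Part 3: $\psi(s)=\tau s$ with $\tau>0$.** Here $R$ must be sparsity-inducing. Take $T=\tau I$ and $T'=\tau\left(\begin{smallmatrix}2&1/2\\1/2&2\end{smallmatrix}\right)$. Then $E_0\ge0$, with equality exactly when each code has at most one nonzero entry. For codes $(ae_1,a'e_1)$,

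$$E_1/\tau=(a^2+a'^2)^2-2(a^2+a'^2)-aa'.$$

This has a strict local minimum of $-25/16$ at $a=a'=\sqrt{5/8}$. In a small ball $C$ around that point, all zeros of $E_0$ have this form. By compactness, as $\ell\to\infty$ the minimum of $\ell E_0+E_1$ over $C$ tends to $-25\tau/16$, and its minimum over $\partial C$ has a larger limit. Its value at $(e_1,e_2)$ is $-2\tau$. Hence $C$ is a trap for (6) when $\ell$ is large. ∎

## 4 Hardness for Sparse Coding

We now grant the conclusion of the landscape theorem, and ask what it gives computationally. For $R=\|\cdot\|_1$ the origin is always a local minimum, because the penalty dominates the bilinear change in the loss. The question is therefore about the squared penalty.

**Theorem 2 (Hardness without spurious minima).** *Fix rational $\theta\in(0,1]$ and $\beta_B,\beta_w,\beta_\phi>0$, and let $R=R_\theta$. There is a family of datasets, with $O(\log t)$-bit entries and observation matrices of bounded condition number, such that:*

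1. *for every $k\ge2$, all local minima of $J$ are global; and*
2. *for any width $2\le k\le\operatorname{poly}(t)$, each of the following is NP-hard to compute on this family: the support of $\Phi$ at some local minimum; a point within distance $t^{-5}$ of some local minimum; and a point whose objective is within $t^{-13}$ of the minimum.*

We borrow a device from Ahmadi and Zhang [2022]: a distinguished point is the only local minimum on a no-instance, and is not a local minimum on a yes-instance. Our quadratic form is a variant of that of Motzkin and Straus [1965]. The new work is to realize this inside sparse coding, exclude all other local minima at every width, and make the remaining ones exactly equal in value.

### 4.1 A Quadratic Form for Exact Cover

We use the following NP-complete problem [Gonzalez, 1985]. There are $N$ elements and $N$ sets of size three, and each element lies in exactly three sets. The question is whether some subfamily $S$ covers every element exactly once. By taking disjoint copies, we may assume that $N$ exceeds any given constant.

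Let $M$ be the element-by-set incidence matrix. Define

$$E=M^\top M-3I,\qquad \Pi=I-\tfrac1N\mathbf 1\mathbf 1^\top,\qquad \kappa=\frac1{20000N},$$

$$Q=E+M^\top\Pi M-\kappa I=(3-\kappa)I+2E-\tfrac9N\mathbf 1\mathbf 1^\top.$$

The matrix $E$ has zero diagonal and records the sizes of intersections. Each row of $Q$ has absolute sum at most $24$, so $\|Q\|\le24$. We also have

$$Q\mathbf 1=(6-\kappa)\mathbf 1,\qquad Q\mathbf 1_S=3\cdot\mathbf 1-(3+\kappa)\mathbf 1_S\quad\text{for every exact cover }S.\tag{7}$$

The next lemma says that nonzero approximate stationary points of this form on the unit cube come from exact covers.

**Lemma 1.** *Let $v\ge0$, $s=\|v\|_\infty>0$ and $\zeta=\kappa/10$. Suppose $\|q-Qv\|_\infty\le\zeta s$ and, for every $i$,*

$$v_i\le1+\zeta s,\qquad q_i>0\Rightarrow v_i=0,\qquad q_i<0\Rightarrow v_i\ge1-\zeta s.$$

*Then there is an exact cover $S$ with $q_i<0$ on $S$ and $q_i>0$ off $S$.*

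*Proof.* Since $v^\top q\le0$, we have $v^\top Qv\le N\zeta s^2$. With $h=v/s$ and $\tau=1/100$, this gives

$$h^\top Eh+\|\Pi Mh\|^2\le N(\kappa+\zeta)\le\tau^2.$$

By the first term, the sets in $S=\{i:h_i>\tau\}$ are disjoint. By the second, the entries of $Mh$ are within $\tau$ of their mean. One of them is at least $1$, so all are at least $1-2\tau>3\tau$. Every element therefore lies in exactly one set of $S$, and that set has $h_i\ge1-4\tau$. Thus $S$ is an exact cover and $\|h-\mathbf 1_S\|_\infty\le4\tau$.

Off $S$, equation (7) gives $q_i\ge(3-96\tau-\zeta)s>0$, so $v_i=0$. On $S$, it follows that $(Qv)_i=(3-\kappa)v_i-3\bar v$, where $\bar v\ge0.96s$ is the mean of $v$ over $S$. Any $i\in S$ with $v_i\le\bar v+2\zeta s$ therefore has

$$q_i\le-\kappa\bar v+7\zeta s<0.$$

This applies to the smallest entry on $S$, which is consequently at least $1-\zeta s$. Then $\bar v\ge1-\zeta s$, so it applies to every entry on $S$. ∎

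### 4.2 The Dataset

Let $\alpha>0$ be a small rational constant, depending only on $\theta$ and fixed in the proof. Put $\epsilon=\alpha^2\le\theta/6$ and $\sigma=1+\epsilon$. Define

$$\nu=N^{-2},\qquad \alpha_1=\alpha+\nu^2,\qquad p=\alpha_1\frac{1-N^{-9}}{1+N^{-9}},\qquad \eta=\alpha_1\frac{2N^{-5}}{1+N^{-9}},$$

so that $p^2+N\eta^2=\alpha_1^2$. Choose an $O(\log N)$-bit rational $\xi>0$ with $|\xi^2-\sigma(\sigma-\theta)|\le\nu^2$, and set $\Xi=\xi(I-\nu Q)$. Unless stated otherwise, implied constants depend only on $\theta$ and $\alpha$, and $N$ is large in terms of both. In operator norm,

$$H:=(\sigma-\theta)I-\Xi^2/\sigma=2(\sigma-\theta)\nu Q+O(\nu^2).\tag{8}$$

The matrix $Z$ has $N+2$ rows and columns. We call rows $1$ and $2$ the *anchors*, and identify the remaining indices $L$ with the $N$ sets. We define $Z=\Phi^0B^0+G^0$ from a two-feature *base point*. Its dictionary $B^0$ has rows $\alpha_1e_1$ and $\alpha e_2$, and its codes and residuals are as follows.

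| Row | Code $\phi_i^0$ | Residual $g_i^0$ |
|---|---|---|
| $i\in L$ | $(\eta,0)$ | $(\eta/\alpha_1,\ \theta\eta/\alpha,\ \Xi_{i:})$ |
| $1$ | $(p,0)$ | $\big(\alpha_1e_1-\eta\sum_{i\in L}g_i^0\big)/p$ |
| $2$ | $(0,\alpha)$ | $e_2$ |

We need three properties.

**(a)** Substitution gives $B^0=\Phi^{0\top}G^0$ and $U^0_{jj}=\Phi^0_{jj}$ for $j=1,2$. Every entry of $V^0_L$ equals $\theta\eta$, so each row in $L$ is exactly at the threshold for using the second feature.

**(b)** Up to $O(\nu^2)$ in Frobenius norm, $\Phi^0,B^0,G^0$ and $Z$ equal

$$\Phi^*=\begin{pmatrix}\alpha I_2\\0\end{pmatrix},\quad B^*=(\alpha I_2\ \ 0),\quad G^*=\begin{pmatrix}I_2&0\\0&\Xi\end{pmatrix},\quad Z^*=\begin{pmatrix}\sigma I_2&0\\0&\Xi\end{pmatrix}.$$

Hence $Z$ has bounded condition number, and for every vector $h$,

$$\|h^\top Z\|^2\le(1+3\epsilon)\|h\|^2-\theta\|h_L\|^2.\tag{9}$$

In particular, $\|\Xi\|^2\le\|Z_L\|^2\le1-\theta/2$.

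**(c)** The top singular value of $Z$ is simple, and its left singular vector vanishes at row $2$. To see why, note that the first base feature $(f,b)$ satisfies $G^0b^\top=f$ and is orthogonal to the second in both factors. It is thus a singular pair of $Z$, with right singular vector $e_1$ and value $1+\alpha_1^2\ge\sigma+2\alpha\nu^2$. Deleting the first column of $Z$ leaves norm at most $\sigma+O(\eta\sqrt N)=\sigma+o(\nu^2)$.

### 4.3 Local Minima Are Global and Encode Exact Covers

*Proof of Theorem 2.* We classify the local minima of $F$ up to permutations and sign changes of the features. Fix a local minimum $(\Phi,B)$ at any width $k\ge2$.

**Part 1: Exactly two features are live.**

**Part 1.1.** Let $(f,b)$ be live, with $u=Gb^\top$. By (3), $Z=(I+\Phi\Phi^\top)G$, and so $Z^\top Z\succeq G^\top G+2B^\top B$. Evaluating at $b$ and using (9) gives

$$(1+3\epsilon)\|b\|^2\ge\|u\|^2+2\|b\|^4.$$

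By (4), $\|u\|^2\ge\|u-f\|^2+\|b\|^2$. Therefore $\|u-f\|^2+2\|b\|^4\le3\epsilon\|b\|^2$. Since also $\|G\|\le2$,

$$\|f\|\le\|b\|\le\min\{2\|f\|,2\alpha\},\qquad \|u-f\|\le4\alpha\|f\|.\tag{10}$$

Let $h=(I+\Phi\Phi^\top)^{-1}f$. Then $b=h^\top Z$. Since $\langle f-h,h\rangle\ge0$, we have $\|f-h\|^2+\|h\|^2\le\|f\|^2\le\|b\|^2$. Inequality (9) now gives

$$\|f-h\|^2+\theta\|h_L\|^2\le3\epsilon\|f\|^2.$$

For $\alpha$ small in terms of $\theta$, it follows that $\|f_L\|\le\|f\|/2$. Some anchor $i$ then has $|f_i|\ge\|f\|/2$. By (4) and (10), for $\alpha<\theta/8$,

$$\theta(\|\phi_i\|_1-|f_i|)\le8\alpha|f_i|<\theta|f_i|.$$

The feature thus carries more than half of the $\ell_1$ mass of that anchor's code. Distinct live features must have distinct such anchors, so at most two are live.

**Part 1.2.** Suppose exactly one feature is live. By (5) it is a singular pair of $Z$. It must be the top pair, since otherwise rotating both vectors toward the top pair lowers $F$. By (c), row $2$ has a zero code. The same is true if no feature is live.

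In either case $g_2=z_2=\sigma e_2$, and there is an unused feature. Give it dictionary row $se_2$ and code $s$ in row $2$. This changes $F$ by $-2\epsilon s^2+s^4$, contradicting local minimality.

We can therefore discard the unused features and label the others $(f_j,b_j)$, with $p_j:=\Phi_{jj}\ge\|f_j\|/2$ for $j=1,2$.

**Part 2: The local minimum is within $O(\nu^2)$ of the base point.**

**Part 2.1.** We first show that each anchor uses only its own feature. In this step, implied constants depend only on $\theta$.

Let $\omega=\sum_i|\Phi_{i1}\Phi_{i2}|$. Multiplying both $f_1$ and $b_1$ by $s>0$ makes $F$ a polynomial of the form

$$c_0+2\theta\omega s+c_2s^2+\|f_1\|^2\|b_1\|^2s^4.$$

At $s=1$, its first derivative vanishes and its second is nonnegative. Subtracting gives $\theta\omega\le4\|f_1\|^2\|b_1\|^2$. Hence $\omega=O(p_1^4)$ and $|\Phi_{12}|\le\omega/p_1=O(p_1^3)$. It follows that

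$$
\begin{aligned}
f_1^\top Z&=(1+\|f_1\|^2)b_1+\langle f_1,f_2\rangle b_2=b_1+O(p_1^3),\\
z_1&=g_1+p_1b_1+\Phi_{12}b_2=g_1+O(p_1^2),\\
\langle g_1,b_1\rangle&=p_1+\theta|\Phi_{12}|=p_1+O(p_1^3).
\end{aligned}
$$

Thus $(ZZ^\top f_1)_1=p_1+O(p_1^3)$. By (b), the same quantity is at least $(1+\epsilon)p_1$ for large $N$. So $p_1\ge c\alpha$ for some $c=c(\theta)>0$. The same argument applies to $p_2$.

If $\Phi_{12}\ne0$, then (4) and (10), applied to feature $2$ in row $1$, give $\theta p_1\le4\alpha\|f_2\|\le8\alpha^2$. This is impossible for $\alpha<c\theta/8$. We now fix $\alpha$ to meet all the requirements so far. Then $\Phi_{12}=0$, and likewise $\Phi_{21}=0$.

**Part 2.2.** Let $B_L$ denote the last $N$ columns of $B$. By (3),

$$(I+\Phi^\top\Phi)B=\Phi^\top Z,\qquad \|\Phi_L\|_F^2\le\langle\Phi_L,U_L\rangle\le\langle\Phi_L,Z_LB^\top\rangle.$$

With (b), these give

$$\|B_L\|_F\le\|\Xi\|\|\Phi_L\|_F+O(\nu^2),\qquad \|\Phi_L\|_F\le\|\Xi\|\|B_L\|_F+O(\nu^2).$$

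Both norms are therefore $O(\nu^2)$. Up to errors of that size, $b_j=\sigma p_je_j/(1+p_j^2)$ and $g_j=\sigma e_j/(1+p_j^2)$. The equation $\langle g_j,b_j\rangle=p_j$, with $c\alpha\le p_j\le2\alpha$, gives $1+p_j^2=\sigma+O(\nu^2)$. Hence $\Phi,B,G$ are within $O(\nu^2)$ of $\Phi^*,B^*,G^*$.

**Part 3: The local minimum is the base point or encodes an exact cover.** We use $\Delta$ for differences from the base point, and write

$$\Delta\Phi=\begin{pmatrix}P\\W\end{pmatrix},\qquad \Delta B=(C\ \ D),\qquad \rho=\|\Delta\Phi\|_F+\|\Delta B\|_F.$$

Here $P$ and $C$ are $2\times2$, and $P$ is diagonal. By (3) and (a), we have exactly

$$
\begin{aligned}
\Delta G&=-\Delta\Phi\,B-\Phi^0\Delta B,\\
\Delta B&=\Delta\Phi^\top G+\Phi^{0\top}\Delta G,\\
\Delta U&=\Delta G\,B^\top+G^0\Delta B^\top.
\end{aligned}
$$

Replace each factor without a $\Delta$ by its starred value. Up to errors $O(\nu^2\rho)$ in Frobenius norm,

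$$\Delta G=-\alpha\begin{pmatrix}P+C&D\\W&0\end{pmatrix},\qquad \sigma C=(1-\epsilon)P,\qquad \sigma D=W^\top\Xi,$$

$$\Delta U=\begin{pmatrix}C^\top-\epsilon(P+C)\\ \Xi D^\top-\epsilon W\end{pmatrix}.$$

At both points $U_{jj}=\Phi_{jj}$, so $\sigma P_{jj}=(1-\epsilon)C_{jj}+O(\nu^2\rho)$. Since $\sigma^2-(1-\epsilon)^2=4\epsilon$, both $P$ and $C$ are $O(\nu^2\rho)$. Consequently $\rho=O(\|W\|_F)$. The lower block gives $\Delta V_L=-HW+O(\nu^2\rho)$, so by (a) and (8),

$$V_L=\theta\eta\,(\mathbf 1\ \ \mathbf 1)-2(\sigma-\theta)\nu QW+O(\nu^2\|W\|_F).\tag{11}$$

Because the error is proportional to $W$, this estimate is informative arbitrarily close to the base point.

By (3), $\theta\|\phi_i\|_1=\max_j|V_{ij}|$, and so $\theta\|\Phi_L\|_F\le\|V_L\|_F$. With (11), this gives $\|W\|_F=O(\eta\sqrt N)$. Every entry of $V_L$ is then $\theta\eta(1+o(1))>0$. The codes in $L$ are therefore nonnegative, with sums $\eta(1+o(1))$, and satisfy

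$$\theta(\eta+W_{i1}+W_{i2})=\max_jV_{ij}.$$

It follows that $\|W_{:1}+W_{:2}\|=O(\nu\|W\|_F)$. Put $v=W_{:2}/\eta\ge0$. Then $\|W\|_F=O(\eta\|v\|)$, and

$$\frac{\Phi_{L,1}}{\eta}=\mathbf 1-v+O(\nu\|v\|),\qquad q:=\frac{V_{L,1}-V_{L,2}}{4(\sigma-\theta)\nu\eta}=Qv+O(\nu\|v\|).$$

If $v=0$, then $\rho=0$ and we are at the base point. Otherwise the errors are $O(N^{-3/2}\|v\|_\infty)$, which is below $\zeta\|v\|_\infty$. By (3), $q_i>0$ forces $\Phi_{i2}=0$, and $q_i<0$ forces $\Phi_{i1}=0$. Together with $\Phi_{i1}\ge0$, these facts verify the hypotheses of Lemma 1.

There is thus an exact cover $S$ such that the rows $I_2=\{2\}\cup S$ use only feature $2$, and the rows $I_1=\{1\}\cup(L\setminus S)$ use only feature $1$.

**Part 4: All local minima have the same value.** If there is no exact cover, Part 3 leaves only the base point. Suppose there is one.

**Part 4.1.** We show that the base point is not a local minimum. For an exact cover $S$ and $0<s\le1$, move from it by

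$$P=C=0,\qquad W=s\eta\,(-\mathbf 1_S\ \ \mathbf 1_S),\qquad D=W^\top\Xi/\sigma.$$

The $\ell_1$ norms of the codes do not change, and the remaining linear terms cancel by (a). The change in $F$ is

$$-2\langle\Xi,WD\rangle+\|\Delta G\|_F^2+\|D\|_F^2+(1-\theta)\|W\|_F^2.$$

Here $\langle\Xi,WD\rangle=\sigma\|D\|_F^2$ and $\|\Delta G\|_F^2=\epsilon(\|W\|_F^2+\|D\|_F^2)+O(\nu^2\|W\|_F^2)$. By (7), $\operatorname{tr}(W^\top QW)=-\kappa\|W\|_F^2$. Using (8), $\sigma-\theta\ge\epsilon$ and $\nu=o(\kappa)$, the change is

$$\operatorname{tr}(W^\top HW)+O(\nu^2\|W\|_F^2)\le-\epsilon\nu\kappa\|W\|_F^2.$$

This is negative for every $s\in(0,1]$. At $s=1$ it is at most $-c'N^{-12}$ for a constant $c'>0$.

**Part 4.2.** Every local minimum therefore comes from an exact cover $S$. Since $\|Z_L\|<1$, each $Z_{I_j}$ has at most one singular value above $1$. By (5), the value of the local minimum is

$$\|Z\|_F^2-(\|Z_{I_1}\|-1)^2-(\|Z_{I_2}\|-1)^2.\tag{12}$$

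It remains to show that this does not depend on $S$. The $L\times L$ block of $ZZ^\top$ is $\Xi^2$ plus a multiple of $\mathbf 1\mathbf 1^\top$. Because $\Xi\mathbf 1$ is a multiple of $\mathbf 1$, each anchor has the same inner product with all rows in $L$. By (7) and $|S|=N/3$, the matrix $ZZ^\top$ preserves the span of the indicators of $\{1\}$, $\{2\}$, $S$ and $L\setminus S$, with coefficients independent of $S$.

Hence $Z_{I_j}Z_{I_j}^\top$ preserves the plane spanned by the indicators of $\{j\}$ and $I_j\setminus\{j\}$, and acts on it by a matrix independent of $S$. Since $\|z_j\|>1$, that plane carries the unique eigenvalue above $1$. So (12) is the same for all exact covers.

A global minimum exists and is a local minimum, which proves the first statement.

**Part 5: The reduction.** Pad $Z$ with zero rows so that $t=\Theta(N)$ and $t\beta_B\beta_\phi$ is the square of an integer, and rescale as in Section 2. The resulting dataset has $O(\log t)$-bit rational entries and is computable in polynomial time.

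At any local minimum, some row in $L$ shares a feature with row $2$ if and only if an exact cover exists. The support therefore decides the instance. Each nonzero observation has exactly one nonzero code entry, of magnitude at least a constant times $\eta\sqrt t=\Theta(t^{-9/2})$. A point within distance $t^{-5}$ thus reveals the support.

Finally, the minimum of $J$ equals its value at the base point if there is no cover, and is smaller by at least a constant times $t^{-12}$ otherwise. The base value is an explicit rational number, so accuracy $t^{-13}$ also decides the instance. ∎

## 5 Conclusion

In this work, we examined how far the optimization guarantee for SCoPE can be taken. With weight decay on the dictionary and $k,d\ge2$, no sparsity-inducing penalty in the sense of Section 3 removes spurious local minima on all datasets. For the squared $\ell_1$ penalty, their absence on a given dataset still does not yield a polynomial-time algorithm with inverse-polynomial accuracy, unless P = NP. Adding features does not help, and neither does diluting the penalty with a quadratic one.

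The hardness result is a worst-case statement in growing dimension. Its datasets are not generic, as one should expect from Proposition 1: for almost every $Z$, a local minimum of (2) with at most one live feature comes from a singular value decomposition. We do not show hardness of constant-factor approximation, or of finding a local minimum after pseudo-Huber smoothing. An efficiency guarantee for alternating minimization on this objective will need assumptions beyond the global optimality of its local minima.

## References

- A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 2022.
- A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. *COLT*, 2016.
- S. Arora, R. Ge, T. Ma and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. *COLT*, 2015.
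- F. Bach, J. Mairal and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
- Z. Furman, S. Wäldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
- T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.
- B. D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.
- L. Le, R. Kumaraswamy and M. White. Learning sparse representations in reinforcement learning with sparse coding. *IJCAI*, 2017. arXiv:1707.08316.
- L. Le and M. White. Identifying global optimality for dictionary learning. arXiv:1604.04942, 2016.
- T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.
- K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 1987.
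- B. A. Olshausen and D. J. Field. Sparse coding with an overcomplete basis set: A strategy employed by V1? *Vision Research*, 1997.
- J. Sun, Q. Qu and J. Wright. Complete dictionary recovery over the sphere I: Overview and the geometric picture. *IEEE Transactions on Information Theory*, 2017.
- A. M. Tillmann. On the computational intractability of exact and approximate dictionary learning. *IEEE Signal Processing Letters*, 2015.
- M. Udell, C. Horn, R. Zadeh and S. Boyd. Generalized low rank models. *Foundations and Trends in Machine Learning*, 2016.
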